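# Layer Normalization Provably Extends the Reach of Attention in Single-Location Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-location regression, the output depends on one hidden token among $L$ tokens in $\mathbb R^d$. The task is calibrated so that all tokens have the same expected squared norm, which suggests that normalizing them is pointless. We show that normalization increases the tractable sequence length by an exponential factor. One softmax head on normalized tokens is asymptotically Bayes optimal, uniformly in $L$, and solves the task up to $L\approx 2^{d/2}$. Without normalization, the threshold is $L\approx e^{d/4}$, and no subexponential number of heads improves this exponent. The lower bound allows unbounded weights, exact head outputs, positional encodings, and an arbitrary readout. It also allows the heads to be selected adaptively, provided that each selection takes subexponentially many bits.

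## 1 Introduction

In most Transformer models, tokens are rescaled to a fixed length before attention is applied (Ba et al., 2016; Zhang & Sennrich, 2019). This step is usually justified by its effect on training, and solvable models tend to omit it. One such model is the single-location regression task of Marion et al. (2025), where a relevant token must be found among Gaussian distractors. These authors prove that a simplified attention layer is asymptotically Bayes optimal when $L=o(d)$. They also observe that giving the relevant token variance $1/2$ matches the norms, so that comparing magnitudes does not reveal it. Layer normalization appears in the full Transformer layer of their experiments, but not in the predictor they analyze.

Later work has clarified the role of softmax. Duranthon et al. (2025) show that one softmax head is Bayes optimal when the relevant token differs from the others only by its mean. Dohmatob (2025) analyzes one softmax head through the random energy model. In a classification variant, Barnfield et al. (2025) show that a signal of size just above $\sqrt{2\log L}$ suffices. The closest precedent for our results concerns associative memories: Lucibello & Mézard (2024) find that softmax retrieval has a larger exponential capacity for spherical patterns than for Gaussian ones. Their analysis concerns one specific retrieval rule. Appendix D discusses further related work.

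We ask whether normalization matters when the norms are already matched and, if so, whether more attention can replace it.

**Contributions.** We compute the asymptotic Bayes risk at every sequence length, and show that one normalized head attains it with parameters that do not depend on $L$. Our main result is a non-asymptotic lower bound for predictors that access the raw tokens through softmax heads. In the norm-matched setting of Marion et al. (2025), take $L=e^{\alpha d}$ with $1/4<\alpha<(\log 2)/2$. Then one normalized head predicts up to the noise level, whereas an unnormalized layer needs exponentially many heads to improve on predicting zero.

**Organization.** Sections 2 and 3 present the task and the predictors. Section 4 gives the Bayes risk and the risk of a single head. Section 5 states the lower bound, and Section 6 concludes. Proofs are in the Appendix.

## 2 Single-location regression task

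Let $d\ge2$, and let $k^\star,v^\star\in\mathbb R^d$ be orthogonal unit vectors. The location $J_0$ is uniform on $\{1,\dots,L\}$. Given $J_0$, the tokens are independent, with

$$X_{J_0}\sim P:=\mathcal N(\mu k^\star,\gamma^2I_d),\qquad X_\ell\sim Q:=\mathcal N(0,I_d)\quad\text{for }\ell\ne J_0 .$$

The output is $Y=X_{J_0}^\top v^\star+\xi$, where $\xi$ is an independent centered noise of variance $\varepsilon^2$. We stack the tokens in a matrix $\mathbb X\in\mathbb R^{L\times d}$.

The risk of a predictor is $\mathcal R(T)=\mathbb E[(Y-T(\mathbb X))^2]$, and the Bayes risk $\mathcal R^\star$ is its infimum over Borel functions $T$. All predictors may depend on $k^\star$ and $v^\star$. The null predictor has risk $\varepsilon^2+\gamma^2$. We denote by $\varphi$ and $\Phi$ the standard normal density and distribution function.

**Assumption 1 (matched norms).** The parameter $\gamma\in(0,1)$ is fixed, and $\mu=\sqrt{(1-\gamma^2)d}$.

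Under this assumption, every token has expected squared norm $d$. The calibration of Marion et al. (2025) is the case $\gamma^2=1/2$, $\mu=\sqrt{d/2}$.

## 3 Attention-based predictors with and without normalization

**A single head.** Let $\mathrm{LN}(x)=\sqrt d\,x/\|x\|$ be layer normalization without centering, applied to each token. We compare

$$T^{\rm soft}(\mathbb X)=\mathrm{softmax}(\mu\,\mathbb Xk^\star)^\top\mathbb Xv^\star,\qquad
T^{\rm LN}(\mathbb X)=\mathrm{softmax}\Big(\frac{\mu}{\gamma^2}\mathrm{LN}(\mathbb X)k^\star\Big)^\top\mathrm{LN}(\mathbb X)v^\star .$$

The first is the softmax predictor of Marion et al. (2025), with oracle parameters and inverse temperature $\mu$.

**General unnormalized attention.** For the lower bound, we give the predictor much more freedom.

**Definition 1 (reader).** A *head* consists of a set $\mathcal I\subset\{1,\dots,L\}$ and, for each $\ell\in\mathcal I$, affine maps $\mathsf s_\ell:\mathbb R^d\to\mathbb R$ and $\mathsf v_\ell:\mathbb R^d\to\mathbb R^d$. Its *answer* is

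$$\sum_{\ell\in\mathcal I}e^{\mathsf s_\ell(X_\ell)}\big(1,\mathsf v_\ell(X_\ell)\big)\in\mathbb R^{d+1}.$$

For integers $H,B\ge1$, an *$(H,B)$-reader* has a fixed dictionary of at most $e^B$ heads. It selects $H$ heads in turn, each as a Borel function of the previous answers. It outputs a Borel function of the $H$ answers.

A reader thus receives the exact numerator and denominator of each softmax. The dependence on $\ell$ covers masks as well as additive and rotary positional encodings. Three examples are the following.

- One layer of $H$ heads with arbitrary real weights, read at a [CLS] token and followed by any network. Here $B=\lceil\log(H+1)\rceil$. This includes the Transformer layer of Marion et al. (2025, Appendix E.3) with its normalization removed or moved after attention.
- A one-layer decoder without pre-normalization that generates a chain of thought over a finite vocabulary. Here $H$ counts the heads of all steps.
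- A network of any depth that cross-attends to the raw tokens. If its query vectors in $\mathbb R^d$ have $b$ bits per coordinate, in any number format, then $B=O(bd+\log H)$.

The definition excludes nonlinear transformations of the context tokens before they are read, such as normalization, a token-wise MLP, or an earlier self-attention layer.

## 4 Risk of the Bayes predictor and of a single head

**Theorem 1.** *Under Assumption 1, as $d\to\infty$ and uniformly in $L\ge1$,*

$$\mathcal R^\star=\varepsilon^2+\gamma^2\,\Phi\bigg(\frac{\log L-d\log(1/\gamma)}{\sqrt{d(1-\gamma^4)/2}}\bigg)+o(1),\qquad \mathcal R(T^{\rm LN})=\mathcal R^\star+o(1),$$

*whereas*

$$\mathcal R(T^{\rm soft})=\varepsilon^2+\gamma^2\,\Phi\Big(\frac{\log L-\mu^2/2}{\gamma\mu}\Big)+o(1).$$

For $\gamma^2=1/2$, the two thresholds are $2^{d/2}$ and $e^{d/4}$. The reason for the gap is simple. Roughly $Le^{-d/4}$ distractors have the same projection on $k^\star$ as the relevant token. These particular distractors have squared norm close to $3d/2$, against $d$ for the relevant token. The norm is therefore decisive once the projection is known, and normalization combines the two optimally.

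## 5 More attention provably does not replace normalization

Beyond $L=e^{d/4}$, the relevant token receives a tiny weight in $T^{\rm soft}$. This does not by itself limit a reader, because exact answers can be combined with large cancellations. For example, finite differences of $O(d)$ heads give $\sum_\ell\|X_\ell\|^2e^{q^\top X_\ell}$ to any accuracy. Our main result shows that no such combination succeeds.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d\ge2$, $L\ge1$, $\mu>0$, and $\gamma\in(0,1]$, every $(H,B)$-reader $T$ satisfies*

$$\mathcal R(T)\ \ge\ \varepsilon^2+\gamma^2\,\Phi\Big(\frac{\log(\gamma L)-\mu^2/2-60\log M}{\gamma\mu}\Big)-\frac CM,\qquad\text{where } M=2dHB.$$

Since $T^{\rm soft}$ is itself a reader, Theorems 1 and 2 immediately give the following.

**Corollary 3.** *Let $\gamma^2=1/2$, $\mu=\sqrt{d/2}$, and $d\to\infty$.*

*(i) If $\log(HB)=o(\sqrt d)$, then, uniformly in $L$, the infimum of the risk over $(H,B)$-readers is*

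$$\varepsilon^2+\frac12\,\Phi\Big(\frac{\log L-d/4}{\sqrt d/2}\Big)+o(1),$$

*and one head attains it up to $o(1)$.*

*(ii) Suppose that $(\log L)/d\to\alpha\in\big(\frac14,\frac{\log2}2\big)$, and fix $c<(\alpha-\frac14)/60$. Then $\mathcal R(T^{\rm LN})\to\varepsilon^2$, while every reader with $HB\le e^{cd}$ has risk at least $\varepsilon^2+\frac12-o(1)$.*

Part (i) says that polynomially many heads, layers, or reasoning steps bring no asymptotic gain over one head, even inside the critical window.

The exponential scale in (ii) is the right one. To see this, cut the sequence into blocks of length $\lfloor e^{d/4-d^{2/3}}\rfloor$. Use one masked head per block, at very low temperature, to extract the token with the largest projection on $k^\star$. By the proof of Theorem 1, with probability tending to one, the relevant token wins its block and has the largest cosine with $k^\star$ among all winners. Thus $e^{(\alpha-1/4+o(1))d}$ heads locate it. We have not optimized the constant $60$.

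The proof of Theorem 2 rests on the fact that the functions summed by $H$ heads lie in a translation-invariant space of small dimension. Their values at a token of reduced variance can then be interpolated from their values at ordinary tokens. We use this to cancel the contribution of the relevant token *exactly*, by moving many distractors so slightly that the change is undetectable.

## 6 Conclusion

In single-location regression with matched norms, reaching the Bayes threshold with subexponentially many heads requires a nonlinear operation on the tokens before attention. Layer normalization suffices. These results concern expressivity, and we have not studied training. Natural next steps are to find the exact tradeoff between $H$ and $L$, to treat $\gamma>1$, and to remove the finite dictionary in the adaptive case.

# Appendix

**Organization of the Appendix.** Section A divides the proof of Theorem 2 into four steps. Section B contains all proofs. Section C states the four classical facts (F1)–(F4) that we use. Section D discusses related work and the origin of our tools.

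**Notation.** In the proof of Theorem 2, constants in $O(\cdot)$ are absolute. By enlarging $C$, we may assume that $M$ exceeds any given absolute constant. We set $p=d-1$, and write $\mathrm{var}(g)$ for the total variation of a function $g$ on $\mathbb R$. Matrix norms are operator norms.

## A Outline of the proof of Theorem 2

**Step 1: A group of plausible tokens.** Write $X_\ell=K_\ell k^\star+Z_\ell$ for $\ell\ne J_0$, and $X_{J_0}=K_{J_0}k^\star+\gamma G$. Here $Z_1,\dots,Z_L,G$ are independent standard Gaussian vectors in $(k^\star)^\perp\simeq\mathbb R^p$, independent of $(J_0,K)$.

Let $r$ be the density of $\mathcal N(\mu,\gamma^2)$ with respect to $\mathcal N(0,1)$, and set

$$\kappa=M^{60}/L,\qquad \omega=\kappa r\,\mathbf 1_{\kappa r\le1}.$$

Mark each $\ell\neq J_0$ independently with probability $\omega(K_\ell)$. Mark $J_0$ if $\omega(K_{J_0})>0$. Let $\mathcal S$ be the marked set.

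**Lemma 4.** *Given $K$, $\mathcal S$, and the event $J_0\in\mathcal S$, the location $J_0$ is uniform on $\mathcal S$. Moreover,*

$$\mathbb P\big(J_0\in\mathcal S,\ |\mathcal S|\ge M^{58}\big)\ge\Phi\Big(\frac{\log(\gamma L)-\mu^2/2-60\log M}{\gamma\mu}\Big)-O(M^{-1}).$$

For the rest of this outline, we condition on this event, on $K$ and $\mathcal S$, and on the unmarked tokens. Relabel the marked positions $1,\dots,n$, so that $n\ge M^{58}$.

The *transcript* is the list of answers, padded with zeros to lie in $\mathbb R^M$. It is a function $\mathcal T(z_1,\dots,z_n)$ of the components of the marked tokens orthogonal to $k^\star$. For a fixed sequence $\mathbf h$ of $H$ heads, the list of answers has the form

$$S^{\mathbf h}(z_1,\dots,z_n)=\text{constant}+\sum_{\ell=1}^nf_\ell(z_\ell).$$

The coordinates of $f_\ell:\mathbb R^p\to\mathbb R^M$ belong to a space

$$\mathcal V_\ell=\Big\{z\mapsto\sum_{h=1}^H(\alpha_h+\beta_h^\top z)\,e^{q_{h\ell}^\top z}\ :\ \alpha_h\in\mathbb R,\ \beta_h\in\mathbb R^p\Big\}.$$

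This space has dimension at most $M$, and is closed under translation and differentiation. In Steps 2 and 3, $\mathbf h$ is fixed.

**Step 2: A norm in which one token contributes little.** The weights of the heads are unbounded, so we need a norm adapted to them.

**Lemma 5.** *Let $a$ be an integrable random vector in $\mathbb R^M$, and let $\eta>0$. There are a subspace $U$ and an inner product on $U$ whose norm $|\cdot|$, extended by $+\infty$ outside $U$, satisfies*

$$\mathbb E\Big[\mathbf 1_{a\in U}\frac{a\otimes a}{1+|a|^2}\Big]=\eta\,\mathrm{Id}_U,\qquad\mathbb P(|a|>1)\le4M^2\eta. \tag{1}$$

*Here $x\otimes y$ denotes the operator $w\mapsto\langle y,w\rangle x$.*

We apply the lemma with $\eta=M^{-9}$ and $a=\partial_If_J(Z)$. The indices $I\le p$ and $J\le n$ are uniform, $Z$ is standard Gaussian, and all three are independent. With the resulting norm, define

$$\mathcal G^{\mathbf h}=\big\{(\ell,z):\ |f_\ell(\theta z)-f_\ell(0)|\le M^4\text{ for all }\theta\in[0,1]\big\}.$$

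**Lemma 6.** *We have $\mathbb P\big((J,Z)\notin\mathcal G^{\mathbf h}\big)=O(M^{-2})$.*

**Step 3: Small shifts of the answers are undetectable.**

**Proposition 7.** *Fix $j\le n$, and let $S_{-j}=\sum_{\ell\ne j}f_\ell(Z_\ell)$. For every $c\in U$ with $|c|\le2M^4$ and every Borel set $E$,*

$$\mathbb P(S_{-j}\in E)\le\big(1+O(M^{-2})\big)\,\mathbb P(S_{-j}+c\in E)+e^{-M^2/3}.$$

**Step 4: Adaptivity.** The additive error in Proposition 7 is small enough to be summed over all sequences of heads. Let $\mathcal T_0=\mathcal T(Z_1,\dots,Z_n)$, which is independent of $(J_0,G)$. Let $\mathcal T_1$ be the actual transcript, in which $Z_{J_0}$ is replaced by $\gamma G$.

**Proposition 8.** *The laws of $(\mathcal T_0,J_0,G)$ and $(\mathcal T_1,J_0,G)$ are at total variation distance $O(M^{-2})$.*

Since $Y=\gamma G^\top v^\star+\xi$, the transcript is then nearly independent of the output. This yields Theorem 2.

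## B Proofs of the main results

### B.1 Proof of Theorem 1

The three formulas follow from one lemma on softmax weights. Put $V=X_{J_0}^\top v^\star$.

**Lemma 9.** *Let $w=w_d>0$ satisfy $\mathbb E_Qw=1$, and let $D=D_d$ satisfy $D/\sqrt d\to\infty$. Set $\Lambda=(\log w-D)/\sqrt d$. Suppose that, for some $\sigma,\tilde\sigma>0$:*

- *under $\tilde Q=wQ$, the variable $\Lambda$ converges in law to $\mathcal N(0,\tilde\sigma^2)$;*
- *the pair $(\Lambda(X_{J_0}),V)$ converges in law to $\mathcal N(0,\sigma^2)\otimes\mathcal N(0,\gamma^2)$.*

*Let $\pi_\ell=w(X_\ell)/\sum_jw(X_j)$ and $t=(\log L-D)/\sqrt d$. Then, uniformly in $L$ and for $i=1,2$,*

$$\mathbb E\sum_{\ell\ne J_0}\pi_\ell^2=o(1),\qquad \mathbb E\big[(1-\pi_{J_0})^iV^2\big]=\gamma^2\Phi(t/\sigma)+o(1).$$

*Proof.* By passing to subsequences, assume that $t\to t_\infty\in[-\infty,\infty]$. Let $W=\sum_{\ell\ne J_0}w(X_\ell)$, so that $\mathbb EW\le L$. If $t_\infty=-\infty$, then $w(X_{J_0})/L\to\infty$, and hence $\pi_{J_0}\to1$ in probability. Both claims follow.

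Otherwise, $L\to\infty$, and for every fixed $\delta>0$,

$$\tilde Q(w\le\delta L)\to\beta:=\Phi(t_\infty/\tilde\sigma)>0.$$

For any $R>\delta$,

$$L\,Q(w>\delta L)\le\delta^{-1}\tilde Q(\delta L<w\le RL)+R^{-1}=R^{-1}+o(1).$$

Thus $\max_{\ell\ne J_0}w(X_\ell)/L\to0$ in probability. The part of $W/L$ coming from terms with $w\le\delta L$ has mean $\beta+o(1)$ and variance at most $\delta$. Letting $\delta\to0$ shows that $W/L\to\beta$ in probability. The first claim follows, since $\sum_{\ell\ne J_0}\pi_\ell^2\le\max_{\ell\ne J_0}\pi_\ell$.

Finally, $|\log(w(X_{J_0})/L)|=\sqrt d\,|\Lambda(X_{J_0})-t|\to\infty$ in probability. Therefore $\pi_{J_0}-\mathbf 1_{\Lambda(X_{J_0})>t}\to0$ in probability. The second claim follows from the joint convergence and the uniform integrability of $V^2$. ∎

In this subsection, write $s=\sqrt{1-\gamma^2}$ and $X_{J_0}=s\sqrt d\,k^\star+\gamma N$ with $N\sim\mathcal N(0,I_d)$. Set $N_1=N^\top k^\star$ and $N_2=(\|N\|^2-d)/\sqrt{2d}$. The triple $(N_1,N_2,V/\gamma)$ converges in law to $\mathcal N(0,I_3)$.

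**Bayes predictor.** Take $w=dP/dQ$ and $D=d\log(1/\gamma)$. Then $\tilde Q=P$, and

$$\Lambda(X_{J_0})=s\gamma N_1-s^2N_2/\sqrt2. \tag{2}$$

Lemma 9 therefore applies with $\sigma^2=s^2\gamma^2+s^4/2=(1-\gamma^4)/2$. The posterior law of $J_0$ is $\pi$, so the Bayes predictor is $\hat Y=\sum_\ell\pi_\ell X_\ell^\top v^\star$. Changing the sign of the $v^\star$-coordinate of one distractor preserves its law and the weights. Hence

$$\mathcal R^\star-\varepsilon^2=\mathbb E[V(V-\hat Y)]=\mathbb E[(1-\pi_{J_0})V^2],$$

which gives the first formula.

**Unnormalized head.** Take $w(x)=\exp(\mu x^\top k^\star-\mu^2/2)$ and $D=\mu^2/2$. Lemma 9 applies with $\sigma=s\gamma$ and $\tilde\sigma=s$. Given $J_0$, the $v^\star$-coordinates of the tokens are independent, centered, and independent of the weights. Thus

$$\mathcal R(T^{\rm soft})-\varepsilon^2=\mathbb E[(1-\pi_{J_0})^2V^2]+\mathbb E\sum_{\ell\neq J_0}\pi_\ell^2,$$

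which gives the last formula.

**Normalized head.** Let $u(x)=x^\top k^\star/\|x\|$. Take $w\propto\exp(dsu/\gamma^2)$ and $D=d\log(1/\gamma)$. Under $Q$, the density of $u$ is $c_d(1-u^2)^{(d-3)/2}$, with $c_d\sim\sqrt{d/2\pi}$. The function $su/\gamma^2+\frac12\log(1-u^2)$ is strongly concave and maximal at $u=s$. By Laplace's method, $\sqrt d(u-s)$ has a centered nondegenerate Gaussian limit under $\tilde Q$, and

$$\log w=D+ds(u-s)/\gamma^2+O(1).$$

For the relevant token,

$$u(X_{J_0})=\Big(s+\frac{\gamma N_1}{\sqrt d}\Big)\Big(1+\frac{2s\gamma N_1+\sqrt2\gamma^2N_2}{\sqrt d}\Big)^{-1/2}
=s+\frac{\gamma^2}{\sqrt d}\Big(\gamma N_1-\frac{sN_2}{\sqrt2}+o_{\mathbb P}(1)\Big).$$

So (2) holds up to $o_{\mathbb P}(1)$, and Lemma 9 applies with the same $D$ and $\sigma$ as for the Bayes predictor.

Writing $y_\ell=\mathrm{LN}(X_\ell)^\top v^\star$, we have

$$V-T^{\rm LN}=(1-\pi_{J_0})V+\pi_{J_0}(V-y_{J_0})-\sum_{\ell\ne J_0}\pi_\ell y_\ell .$$

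By rotational symmetry around $k^\star$,

$$\mathbb E(V-y_{J_0})^2\le\frac{\mathbb E(\|X_{J_0}\|-\sqrt d)^2}{d-1}=O(1/d).$$

Given $J_0$ and the cosines $u(X_\ell)$, the $y_\ell$ are independent and centered, with variance at most $d/(d-1)\le2$. The last sum thus has second moment at most $2\,\mathbb E\sum_{\ell\ne J_0}\pi_\ell^2=o(1)$. Only the first term contributes to the limit, so $\mathcal R(T^{\rm LN})=\mathcal R^\star+o(1)$. ∎

### B.2 Proof of Lemma 4

For $j\in S$, the joint density of $(J_0,K,\mathcal S)$ at $(j,x,S)$ is

$$\frac1{\kappa L}\prod_{\ell=1}^L\varphi(x_\ell)\prod_{\ell\in S}\omega(x_\ell)\prod_{\ell\notin S}\big(1-\omega(x_\ell)\big).$$

It does not depend on $j$, which proves the first claim.

Write $K_{J_0}=\mu+\gamma N$ with $N\sim\mathcal N(0,1)$. Since $\gamma\le1$,

$$\log r(K_{J_0})\le\log(1/\gamma)+\mu^2/2+\gamma\mu N.$$

Hence $\beta:=\mathbb P(J_0\in\mathcal S)$ is at least the value of $\Phi$ in the statement. If $\beta\le1/M$, there is nothing more to prove.

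Otherwise, note that each distractor is marked with probability $\int\omega\varphi=\kappa\beta$, independently of the others and of $K_{J_0}$. The inequality $\kappa\beta\le1$ forces $L\ge2$. The number of marked distractors is therefore binomial with mean $(L-1)\kappa\beta\ge M^{59}/2$, and Chebyshev's inequality concludes. ∎

### B.3 Proof of Lemma 5

Among the subspaces satisfying $\mathbb P(a\notin U)\le2M\eta\,(M-\dim U)$, which include $\mathbb R^M$, choose one of minimal dimension. If $U=\{0\}$, we are done.

Otherwise, minimality gives $\mathbb P(a\in U,\ w^\top a\ne0)>2M\eta$ for every unit vector $w\in U$. The sets

$$\{w:\ \mathbb P(a\in U,\ (w^\top a)^2>\epsilon)>2M\eta\},\qquad\epsilon>0,$$

are nested, are open by Fatou's lemma, and cover the unit sphere of $U$. By compactness, one of them contains this sphere. Fix the corresponding $\epsilon$.

For a positive definite operator $\Sigma$ on $U$ with eigenvalues $\lambda_i$, define

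$$\mathcal E(\Sigma)=\mathbb E[\mathbf 1_{a\in U}\log(1+a^\top\Sigma a)]-\eta\log\det\Sigma .$$

Taking for $w$ a top eigenvector of $\Sigma$ gives

$$\mathcal E(\Sigma)\ge2M\eta\log(1+\epsilon\lambda_{\max})-\eta\sum_i\log\lambda_i\ge\eta\sum_i\big(2\log(1+\epsilon\lambda_i)-\log\lambda_i\big).$$

Each summand is bounded below, and diverges as $\lambda_i$ tends to $0$ or $\infty$. So $\mathcal E$ has a minimizer $\Sigma$, at which

$$\mathbb E\Big[\mathbf 1_{a\in U}\frac{aa^\top}{1+a^\top\Sigma a}\Big]=\eta\Sigma^{-1}.$$

This is the identity in (1) for the inner product $\langle x,y\rangle=x^\top\Sigma y$. Taking the trace of that identity gives $\mathbb P(a\in U,|a|>1)\le2M\eta$. Adding $\mathbb P(a\notin U)\le2M^2\eta$ finishes the proof. ∎

### B.4 Proof of Lemma 6

Let $\mathcal B_\ell=\{z:\max_i|\partial_if_\ell(z)|>1\}$. By (1),

$$\mathbb P(Z\in\mathcal B_J)\le4pM^2\eta\le4M^{-6}.$$

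With the operators $P_\theta$ of (F1), consider the conditions

$$\sup_{0<\theta<1}P_\theta\mathbf 1_{\mathcal B_\ell}(z)\le(M+1)^{-2},\qquad\|z\|_1\le M^3 .$$

By (F1) and Markov's inequality, the pair $(J,Z)$ violates them with probability $O(M^4\cdot M^{-6})+pM^{-3}=O(M^{-2})$. It remains to show that they imply $(\ell,z)\in\mathcal G^{\mathbf h}$.

Fix $\theta\in(0,1)$, and draw $y_0,\dots,y_M$ independently from $\mathcal N(0,\frac{1-\theta^2}2I_p)$. For $j\ne j'$, the point $\theta z+y_j-y_{j'}$ lies in $\mathcal B_\ell$ with probability $P_\theta\mathbf 1_{\mathcal B_\ell}(z)$. There are $M(M+1)$ such points, so for some realization none of them lies in $\mathcal B_\ell$. Fix this realization.

Since $\dim\mathcal V_\ell\le M$, the evaluations at $y_0,\dots,y_M$ are linearly dependent on $\mathcal V_\ell$. Dividing a dependence relation by its largest coefficient gives an index $j'$ and numbers $c_j\in[-1,1]$ such that

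$$g(y_{j'})=\sum_{j\ne j'}c_j\,g(y_j)\qquad\text{for all }g\in\mathcal V_\ell .$$

The coordinates of $\partial_if_\ell(\cdot+\theta z-y_{j'})$ belong to $\mathcal V_\ell$. Hence

$$\partial_if_\ell(\theta z)=\sum_{j\ne j'}c_j\,\partial_if_\ell(\theta z+y_j-y_{j'}).$$

Thus $\partial_if_\ell(\theta z)$ lies in $U$ and has norm at most $M$, for all $i$ and all $\theta\in(0,1)$. Integrating in $\theta$ gives $|f_\ell(\theta z)-f_\ell(0)|\le M\|z\|_1\le M^4$ on $[0,1]$. ∎

### B.5 Proof of Proposition 7

We may assume that $U\ne\{0\}$. All sums run over $\ell\ne j$. Recall that $\eta=M^{-9}$ and $\sqrt n\ge M^{29}$, and set

$$\delta=M^{-11},\qquad\zeta=M^{25}/n,\qquad\alpha=n\delta\eta\int\varphi^2 .$$

**Restricting each token to a line.** The following construction is carried out independently for each $\ell\ne j$. Draw a uniform index $I_\ell\le p$. Reveal it, together with all coordinates of $Z_\ell$ except the $I_\ell$-th, which we call $t_\ell$. On the revealed line, $f_\ell$ is an analytic curve $\psi(t)$.

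If $\psi'$ does not take all its values in $U$, then $\psi'(t_\ell)\notin U$ almost surely, by analyticity. In this case we reveal $t_\ell$ and call the token *frozen*.

Otherwise, consider the curve

$$(\rho,u)=\frac{(1,\psi')}{\sqrt{1+|\psi'|^2}}$$

on the unit sphere of $\mathbb R\times U$. For almost every $(x_0,x)\in\mathbb R\times U$, the function $x_0+\langle x,\psi'(t)\rangle$ is not identically zero. It then has at most $2H$ zeros by (F2). By (F3), the curve has length at most $2\pi H$. Therefore $\mathrm{var}(\rho)$ and $\mathrm{var}(u)$ are $O(M)$, whatever the weights of the heads.

Reparametrize by $\sigma=\int_0^t\rho^{-1}$, which is a diffeomorphism of $\mathbb R$, and view $u$ as a function of $\sigma$. Then $d\psi/d\sigma=u$. The variable $\sigma_\ell=\sigma(t_\ell)$ has density $\chi(\sigma)=\rho(t)\varphi(t)$, with $\chi\le1$ and $\mathrm{var}(\chi)=O(M)$.

**Restricting each token to a short arc.** Partition the $\sigma$-axis into intervals of length $\delta$. Let $\underline\chi$ equal, on each interval, the infimum of $\chi$ over it. With probability $\underline\chi(\sigma_\ell)/\chi(\sigma_\ell)$, call the token *active* and reveal only the interval $[\sigma_\ell^0,\sigma_\ell^0+\delta)$ containing $\sigma_\ell$. Otherwise, freeze the token and reveal $t_\ell$. This second kind of freezing has probability

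$$\int(\chi-\underline\chi)\le\delta\,\mathrm{var}(\chi)=O(\delta M).$$

For an active token, $\sigma_\ell$ is uniform on its interval. We may thus write $\sigma_\ell=\sigma_\ell^0+\delta\Phi(g_\ell)$ with $g_\ell$ standard normal. For a frozen token, let $g_\ell$ be an independent standard normal variable.

Let $\mathcal F$ denote all revealed information, including which tokens are active. Given $\mathcal F$, the vector $g$ is standard Gaussian in $\mathbb R^{n-1}$, and

$$S_{-j}=F(g):=s_0+\sum_\ell\Psi_\ell(g_\ell),$$

where $s_0$ and the smooth maps $\Psi_\ell:\mathbb R\to U$ are determined by $\mathcal F$. For an active token,

$$\Psi_\ell'(x)=\delta\varphi(x)\,u\big(\sigma^0_\ell+\delta\Phi(x)\big),$$

and we set $b_\ell=u(\sigma_\ell^0)$. For a frozen token, $\Psi_\ell=0$ and we set $b_\ell=0$. In all cases,

$$|b_\ell|\le1,\qquad|\Psi_\ell'|\le\delta/2,\qquad\mathrm{var}(\Psi_\ell')=O(\delta M).$$

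**A well-conditioned Jacobian.** Define $A:U\to\mathbb R^{n-1}$ by $(Aw)_\ell=\langle b_\ell,w\rangle$. The derivative of $w\mapsto F(g+Aw)$ is $\mathsf D(g+Aw)$, where

$$\mathsf D(g)=\sum_\ell\Psi'_\ell(g_\ell)\otimes b_\ell .$$

Let $o_\ell$ be the oscillation of $u$ on the revealed interval, with $o_\ell=0$ for frozen tokens. Each interval has probability at most $\delta$, and $\mathrm{var}(u)=O(M)$, so $\mathbb Eo_\ell=O(\delta M)$. Since $g_\ell$ is independent of $b_\ell$,

$$\mathbb E[\Psi_\ell'(g_\ell)\otimes b_\ell]=\delta\Big(\int\varphi^2\Big)\mathbb E[b_\ell\otimes b_\ell]+O(\delta^2M).$$

Let $a_\ell=\partial_{I_\ell}f_\ell(Z_\ell)$. The bounds on $\mathbb Eo_\ell$ and on the second kind of freezing give

$$\mathbb E[b_\ell\otimes b_\ell]=\mathbb E\Big[\mathbf 1_{a_\ell\in U}\frac{a_\ell\otimes a_\ell}{1+|a_\ell|^2}\Big]+O(\delta M).$$

By (1), the expectations on the right sum to $n\eta\,\mathrm{Id}+O(1)$, where the error comes from omitting $j$. As $\delta M/\eta=M^{-1}$, we obtain

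$$\mathbb E\,\mathsf D(g)=\alpha\big(\mathrm{Id}+O(M^{-1})\big). \tag{3}$$

Let $\Omega$ be the event, depending on $(\mathcal F,g)$, on which

$$\|\mathsf D(g)-\mathbb E\mathsf D(g)\|\le\delta M^2\sqrt n, \tag{4}$$

$$\sum_\ell\sup_{|x|\le\zeta}|\Psi_\ell'(g_\ell+x)-\Psi_\ell'(g_\ell)|\le2\delta M\sqrt n, \tag{5}$$

$$\Big|\sum_\ell g_\ell b_\ell\Big|\le M^2\sqrt n. \tag{6}$$

We bound the three failure probabilities in an orthonormal basis of $U$.

- Each entry of $\mathsf D(g)$ is a sum of independent variables in $[-\delta,\delta]$. By Hoeffding's inequality, (4) fails with probability at most $2M^2e^{-M^2/2}$.
- The summands of (5) are independent and lie in $[0,\delta]$. Each has mean at most $\mathbb E\int_{g_\ell-\zeta}^{g_\ell+\zeta}|\Psi_\ell''|=O(\zeta\delta M)$. The total mean is $O(\delta M^{26})\le\delta M\sqrt n$, so (5) fails with probability at most $e^{-2M^2}$.
- Given $\mathcal F$, each coordinate of the sum in (6) is centered Gaussian with variance at most $n$. So (6) fails with probability at most $2Me^{-M^2/2}$.

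Altogether, $\mathbb P(\Omega^c)\le e^{-M^2/3}$.

**Cancelling the shift exactly.** Fix $\mathcal F$, and regard $\Omega$ as a set of values of $g$. For $g\in\Omega$ and $|w|\le\zeta$, the bounds (3)–(5) give

$$\|\mathsf D(g+Aw)-\mathsf D(g)\|=O(\alpha M^{-19}),\qquad\|\alpha^{-1}\mathsf D(g+Aw)-\mathrm{Id}\|\le\tfrac12. \tag{7}$$

Hence $w\mapsto F(g+Aw)$ is injective on the ball $|w|\le\zeta$. On this ball, the map

$$w\mapsto w-\alpha^{-1}\big(F(g+Aw)-F(g)+c\big)$$

is $\frac12$-Lipschitz. It sends $0$ to a point of norm $|c|/\alpha=O(M^{24}/n)\le\zeta/4$. It therefore has a fixed point $w(g)$ with $|w(g)|\le\zeta/2$. The point $g^+=g+Aw(g)$ satisfies

$$F(g^+)=F(g)-c.$$

The map $g\mapsto g^+$ is injective on $\Omega$. Indeed, suppose that $g^+=\tilde g^+$. Then $F(\tilde g)=F(g)$, and $\tilde g=g+Aw$ with $w=w(g)-w(\tilde g)$. As $|w|\le\zeta$, injectivity on the ball forces $w=0$.

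By (7) and $\dim U\le M$, we have $\det\mathsf D(g^+)/\det\mathsf D(g)=1+O(M^{-18})$. By (6),

$$\big|\|g^+\|^2-\|g\|^2\big|\le\zeta M^2\sqrt n+n\zeta^2=O(M^{-2}).$$

The weight $m(g)=e^{-\|g\|^2/2}/|\det\mathsf D(g)|$ thus satisfies

$$m(g)\le\big(1+O(M^{-2})\big)\,m(g^+)\qquad\text{for } g\in\Omega. \tag{8}$$

**Change of variables.** We may assume that $\Omega$ is nonempty, in which case $A$ is injective by (7). Let $\Pi$ be an affine subspace parallel to $AU$, parametrized by $w\in U$. For every $y$, the map $g\mapsto g^+$ injects $\Pi\cap\Omega\cap F^{-1}(y)$ into $\Pi\cap\{\det\mathsf D\ne0\}\cap F^{-1}(y-c)$. By (8) and two applications of (F4),

$$\begin{aligned}
\int_{\Pi\cap\Omega}\mathbf 1_{F\in E}\,e^{-\|g\|^2/2}\,dw
&=\int_{E\cap(s_0+U)}\ \sum_{g\in\Pi\cap\Omega,\ F(g)=y}m(g)\,dy\\
&\le\big(1+O(M^{-2})\big)\int_{\Pi}\mathbf 1_{F+c\in E}\,e^{-\|g\|^2/2}\,dw .
\end{aligned}$$

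Integrate over the parallel subspaces $\Pi$, then over $\mathcal F$, and add $\mathbb P(\Omega^c)$. This proves the proposition. ∎

### B.6 Proof of Proposition 8

There are at most $e^{HB}\le e^M$ sequences $\mathbf h$. Let $C_{\mathbf h}\subset\mathbb R^M$ be the set of lists of answers on which the selection rules of the reader produce $\mathbf h$. These Borel sets partition $\mathbb R^M$. By induction on the rounds, $\mathcal T\in C_{\mathbf h}$ if and only if $S^{\mathbf h}\in C_{\mathbf h}$, and in that case $\mathcal T=S^{\mathbf h}$.

Let $\mathbf h_0$ be the sequence for which $\mathcal T_0\in C_{\mathbf h_0}$. It depends only on $Z_1,\dots,Z_n$, so Lemma 6 gives

$$\mathbb P\big((J_0,G)\notin\mathcal G^{\mathbf h_0}\big)=O(M^{-2}). \tag{9}$$

Lemma 6 and Hoeffding's maximal inequality also give

$$\mathbb P\big((J_0,Z_{J_0})\notin\mathcal G^{\mathbf h_0}\big)\le\mathbb E\max_{\mathbf h}\frac1n\sum_{\ell=1}^n\mathbf 1_{(\ell,Z_\ell)\notin\mathcal G^{\mathbf h}}\le O(M^{-2})+\sqrt{\frac M{2n}}=O(M^{-2}). \tag{10}$$

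Now condition on $(J_0,Z_{J_0},G)=(j,z,z')$. Take any $\mathbf h$ such that $(j,z)$ and $(j,z')$ belong to $\mathcal G^{\mathbf h}$. Replacing $z$ by $\gamma z'$ shifts $S^{\mathbf h}$ by $c=f_j(\gamma z')-f_j(z)$. Since $\gamma\le1$, we have $|c|\le2M^4$. By Proposition 7, for every Borel set $E$, the conditional probabilities satisfy

$$\mathbb P(\mathcal T_0\in E\cap C_{\mathbf h})\le\big(1+O(M^{-2})\big)\,\mathbb P(\mathcal T_1\in E\cap C_{\mathbf h})+e^{-M^2/3}.$$

Given a Borel set $\mathcal A$ of triples, apply this to its section $E$ at $(j,z')$. Sum over the sequences $\mathbf h$ just considered, integrate over $(j,z,z')$, and bound the remaining event by (9) and (10). We get

$$\mathbb P\big((\mathcal T_0,J_0,G)\in\mathcal A\big)\le\mathbb P\big((\mathcal T_1,J_0,G)\in\mathcal A\big)+O(M^{-2})+e^{M-M^2/3}.$$

Taking the supremum over $\mathcal A$ concludes the proof. ∎

### B.7 Proof of Theorem 2

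Work under the conditioning of Step 1. Let $W=G^\top v^\star$, and write the prediction as $\gamma\Theta(\mathcal T_1)$. By Proposition 8, we can couple $(\mathcal T_1,W)$ with a pair $(\mathcal T_0,W_0)$, where $W_0\sim\mathcal N(0,1)$ is independent of $\mathcal T_0$, so that the pairs agree outside an event $\mathcal D$ of probability $O(M^{-2})$.

For any real $\theta$, we have $\mathbb E(W_0-\theta)^2=1+\theta^2$ and $\mathbb E(W_0-\theta)^4\le3(1+\theta^2)^2$. Let $\epsilon=\mathbb P(\mathcal D\mid\mathcal T_0)$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[(W_0-\Theta(\mathcal T_0))^2\mathbf 1_{\mathcal D^c}\mid\mathcal T_0\big]\ge\big(1+\Theta(\mathcal T_0)^2\big)\big(1-\sqrt{3\epsilon}\big)_+\ge1-\sqrt{3\epsilon}.$$

By Jensen's inequality,

$$\mathbb E(W-\Theta(\mathcal T_1))^2\ge1-\sqrt{3\,\mathbb P(\mathcal D)}=1-O(M^{-1}).$$

Removing the conditioning yields

$$\mathcal R(T)\ge\varepsilon^2+\gamma^2\big(1-O(M^{-1})\big)\,\mathbb P\big(J_0\in\mathcal S,\ |\mathcal S|\ge M^{58}\big),$$

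and Lemma 4 completes the proof. ∎

## C Technical results

**(F1) Maximal inequality** (Stein, 1970, Chapter III, applied to the Ornstein–Uhlenbeck semigroup). Let $Z\sim\mathcal N(0,I_p)$ and $P_\theta g(z)=\mathbb E\,g(\theta z+\sqrt{1-\theta^2}Z)$. There is a constant $C$, independent of $p$ and $g$, such that
$$\mathbb E\sup_{0<\theta<1}|P_\theta g(Z)|^2\le C\,\mathbb E\,g(Z)^2 .$$

**(F2) Zeros of exponential polynomials** (Pólya & Szegő, 1976, Part V). Let $R_i$ be real polynomials and $\lambda_i$ real numbers. If $\sum_iR_i(t)e^{\lambda_it}$ is not identically zero, then it has fewer than $\sum_i(1+\deg R_i)$ real zeros.

**(F3) Crofton's formula** (see Edelman & Kostlan, 1995, Section 2). Let $\tau$ be a smooth curve on the unit sphere of a Euclidean space, and let $x$ be uniform on this sphere. The length of $\tau$ is $\pi\,\mathbb E\,\#\{t:\langle x,\tau(t)\rangle=0\}$.

**(F4) Area formula** (Evans & Gariepy, 1992, Section 3.3). If $F:\mathbb R^r\to\mathbb R^r$ is $C^1$ and $m\ge0$ is Borel, then
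$$\int m(w)\,|\det DF(w)|\,dw=\int\sum_{w\in F^{-1}(y)}m(w)\,dy .$$

## D Further discussion of related work

**Normalization and single heads.** Brody et al. (2023) observe that layer normalization prevents a key from being hidden inside the convex hull of the others. Shaffy et al. (2026) study how normalization affects the weight norms needed for counting. We do not claim the first-order threshold $\mu^2/2$ for one unnormalized head as new: it is a standard random energy model computation, of the kind carried out by Lucibello & Mézard (2024) and Dohmatob (2025). The Bayes formula in Theorem 1 is a normal approximation familiar from information theory. Its constants are the capacity and the dispersion of the Gaussian channel at signal-to-noise ratio $\gamma^{-2}-1$ (Polyanskiy et al., 2010). Our contribution is that one normalized head attains this risk at all lengths, while unnormalized readers of subexponential size cannot pass the single-head exponent.

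**Multiple heads.** Sagitova et al. (2026) study head specialization in a variant of the task, and compare softmax with other activations. General lower bounds for attention usually restrict either the precision (Sanford et al., 2023) or the readout (Hsu, 2026; Rajaraman et al., 2026). Some restriction of this kind is unavoidable for discrete inputs, since one exact real number can encode the whole sequence. Theorem 2 restricts neither the precision of the answers nor the readout, because the continuous distractors mask the low-order digits.

**Tools.** Lemma 5 is a form of the scatter estimator of Kent & Tyler (1991). Lemma 6 adapts the translation argument behind exponent-free inequalities for univariate exponential sums (Borwein & Erdélyi, 2000; Chen & Price, 2019). Zou & Wang (2026, Section 3.2) prove a related dimension-free $L^2$ estimate, also using differences of Gaussian vectors. In Proposition 7, the extraction of a uniform component is a Doeblin-type splitting (see Bally & Caramellino, 2016), and the slicing follows the stratification method of Davydov et al. (1998). Its conclusion has the form of a noiseless privacy guarantee (Bhaskar et al., 2011).
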